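\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hn}{\mathcal{H}_{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}

\begin{document}
\title{Online False Discovery Rate Control for LORD \& SAFFRON\\
by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online testing methods LORD and SAFFRON come with two kinds of guarantee.
Their ``modified'' false discovery rate (mFDR) is controlled, by a two-line
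calculation, whenever the null p-values are conditionally superuniform.
\citet{Fisher} proved that their false discovery rate (FDR) is controlled as
well if the p-values are positively dependent and the number of rejections is
monotone. We show that the second guarantee is an instance of the first. When
each outcome is reweighted by the reciprocal of its number of rejections, the
FDR becomes an mFDR. Under Fisher's conditions, this reweighting can only make
a null p-value stochastically larger, so the mFDR bound still applies. This
proves Fisher's theorem in full, with no FDR calculation specific to either
method. The same reduction covers generalized alpha investing, and allows
testing to stop in the middle of a dependent batch.
\end{abstract}

\section{INTRODUCTION}

In online testing, hypotheses arrive one at a time, and each is tested at a
level that may depend on earlier results. The field began with the alpha
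investing method of \citet{Foster}, which was generalized by \citet{Aharoni}
and \citet{Javanmard}. Two of its most widely used descendants are LORD++
(\citealp{Ramdas17}; hereafter, LORD) and SAFFRON \citep{Ramdas18}.

The theory for these methods has developed along two tracks. The first concerns
the mFDR, which is a ratio of expectations. Bounding it takes only linearity of
expectation and \emph{conditional superuniformity} (CS), the requirement that
each null p-value be valid given the information used to set its threshold
\citep{Ramdas17,Ramdas18,Zrnic}. The second concerns the FDR \citep{BH}, which
is the expectation of a ratio. Here the random denominator has required its own
treatment for each method. Under independence, LORD uses a superuniformity
lemma \citep{Ramdas17}, and SAFFRON adds a reverse superuniformity lemma
\citep{Ramdas18}.

\citet[Theorem 3]{Fisher} weakened independence to a conditional form of
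positive regression dependence. His argument, laid out in his Section 3.1,
separates the denominator from each rejection indicator by a negative
correlation inequality. For SAFFRON, it then joins the denominator to a second
indicator by a positive correlation inequality. More recently, \citet{Kuang}
obtained FDR bounds for e-value versions of LORD and SAFFRON, taking
conditional correlation inequalities of this kind as their assumption.

Our primary contribution is a proof of Fisher's theorem that makes the second
track unnecessary. It rests on the observation that \emph{the FDR of any
procedure is its mFDR under a reweighted law}. All that is left is to check
that the null p-values stay valid under the new law. That check is the
classical fact that an increasing likelihood ratio shifts a distribution upward
\citep{Lehmann}, and we include its one-line proof. The same elementary fact
lies behind Fisher's correlation inequalities, and similar averaging steps are
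standard in offline FDR proofs \citep{BY,BR}. What is new, to our knowledge, is
the reduction of FDR to mFDR. Because the reduction never refers to how the
thresholds are chosen, it also yields two extensions with little further work.

Section \ref{sec:prelim} sets up notation and proves the known mFDR bound.
Section \ref{sec:main} proves Fisher's theorem and treats adaptive stopping.
Section \ref{sec:beyond} turns to other procedures. None of the proofs relies
on a cited result.

\section{NOTATION \& PRELIMINARIES}\label{sec:prelim}

We work in the setting of \citet{Fisher}. Let $P_1,P_2,\dots$ be p-values with
joint law $\PP$, and let $\Hn\subseteq\mathbb{N}$ be the fixed set of null
indices. Hypothesis $i$ is rejected when $P_i\leq\alpha_i$. The threshold
$\alpha_i\geq0$ is determined by $\F_{i-1}$, a summary of
$P_1,\dots,P_{i-1}$. These summaries need not be nested. For example, when
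tests come in batches, $\F_{i-1}$ might contain only the p-values from
completed batches.

Write $\R_t=\{i\leq t:P_i\leq\alpha_i\}$ for the rejections made by stage $t$,
and put
\[
V_t=|\Hn\cap\R_t|,\qquad N_t=1\vee|\R_t|,\qquad \FDP(t)=V_t/N_t .
\]
The two error rates are
\[
\FDR(t)=\E\left[\frac{V_t}{N_t}\right]
\qquad\text{and}\qquad
\mFDR_{\Q}(t)=\frac{\E_{\Q}[V_t]}{\E_{\Q}[N_t]} .
\]
We define the mFDR for an arbitrary law $\Q$ of the p-values, keeping the
procedure and the set $\Hn$ unchanged. Expectations with no subscript are taken
under $\PP$.

\subsection{LORD \& SAFFRON}

Both methods charge an amount $C_i\geq0$ for test $i$, namely
\[
C_i=\alpha_i\quad\text{(LORD)}
\qquad\text{or}\qquad
C_i=\alpha_i\,\frac{\one(P_i>\lambda_i)}{1-\lambda_i}\quad\text{(SAFFRON)},
\]
where $\lambda_i\in(0,1)$ is also determined by $\F_{i-1}$. Both choose their
parameters so that the estimate
\[
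\widehat{\FDP}(t)=\frac{\sum_{i\leq t}C_i}{N_t}
\]
stays at or below the target level $\alpha$. When the choice of charge matters,
we write $\widehat{\FDP}_0(t)$ for LORD's estimate and
$\widehat{\FDP}_\lambda(t)$ for SAFFRON's.

\subsection{Conditional Superuniformity and the Existing mFDR Bound}

We say that $P_i$ is CS under $\Q$ if $\Q(P_i\leq u\mid\F_{i-1})\leq u$ for all
$u\geq0$. The following bound is due to \citet{Ramdas17,Ramdas18} and
\citet{Zrnic}.

\begin{thm}\label{thm:mfdr}
(mFDR under CS) Let $\Q$ be any law under which the null p-values among
$P_1,\dots,P_t$ are CS. For either choice of charge, if
$\widehat{\FDP}(t)\leq\alpha$ almost surely, then $\mFDR_{\Q}(t)\leq\alpha$.
\end{thm}

\begin{proof}
Given $\F_{i-1}$, the parameters $\alpha_i$ and $\lambda_i$ are constants. For
null $i\leq t$, CS therefore gives
\begin{equation}\label{eq:one-test}
\Q(P_i\leq\alpha_i\mid\F_{i-1})\leq\alpha_i\leq\E_{\Q}[C_i\mid\F_{i-1}],
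\end{equation}
where for SAFFRON we use $\Q(P_i>\lambda_i\mid\F_{i-1})\geq1-\lambda_i$. Taking
expectations and summing,
$\E_{\Q}[V_t]\leq\E_{\Q}[\sum_{i\leq t}C_i]\leq\alpha\,\E_{\Q}[N_t]$.
\end{proof}

\section{FDR CONTROL UNDER POSITIVE DEPENDENCE}\label{sec:main}

\subsection{Main Result}

Fisher's theorem has two conditions beyond CS. The first concerns the
procedure. Throughout, vectors are compared coordinatewise.

\begin{condition}\label{cond:mono}
(Relaxed Monotonicity) For every $t$, the count $|\R_t|$ is a nonincreasing
function on the set of attainable vectors $(P_1,\dots,P_t)$.
\end{condition}

The second is a conditional version of positive regression dependence on a
subset (PRDS; \citealp{BY}). Call $D\subseteq[0,1]^t$ \emph{increasing} if it
contains every vector lying above one of its members. In that case, call
$\{(P_1,\dots,P_t)\in D\}$ an \emph{increasing event}.

\begin{condition}\label{cond:prds}
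(Conditional PRDS) For every $t$, every null $i\leq t$ and every increasing
$D\subseteq[0,1]^t$, the function
$u\mapsto\PP((P_1,\dots,P_t)\in D\mid P_i=u,\F_{i-1})$ is nondecreasing.
\end{condition}

Under Condition \ref{cond:mono}, each event $\{|\R_t|\leq r\}$ is increasing:
take $D$ to be the set of vectors lying above some attainable vector with at
most $r$ rejections.

\begin{thm}\label{thm:main}
(FDR under nonnegative dependence; \citealp[Theorem 3]{Fisher}) Suppose that
Conditions \ref{cond:mono} \& \ref{cond:prds} hold and that the null p-values
are CS under $\PP$. Then, for every $t\in\mathbb{N}$:
\begin{enumerate}
\item (LORD) If $\widehat{\FDP}_0(t)\leq\alpha$ almost surely, then
$\FDR(t)\leq\alpha$.
\item (SAFFRON) If $\widehat{\FDP}_\lambda(t)\leq\alpha$ almost surely, then
$\FDR(t)\leq\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Q$ be the law whose density with respect to $\PP$ is proportional to
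$1/N_t$. The normalizing constant cancels in the mFDR, leaving
\begin{equation}\label{eq:identity}
\mFDR_{\Q}(t)=\frac{\E[V_t/N_t]}{\E[N_t/N_t]}=\FDR(t).
\end{equation}
The two laws have the same almost sure events. Thus, both claims follow from
Theorem \ref{thm:mfdr} once we show that each null $P_i$ with $i\leq t$ is CS
under $\Q$.

Since $1/n=\sum_{r\geq n}\frac{1}{r(r+1)}$, the average weight given $P_i=u$ is
\begin{equation}\label{eq:g}
g(u):=\E\left[\frac{1}{N_t}\,\middle|\,P_i=u,\F_{i-1}\right]
=\sum_{r\geq1}\frac{\PP(|\R_t|\leq r\mid P_i=u,\F_{i-1})}{r(r+1)},
\end{equation}
which is nondecreasing in $u$ by Conditions \ref{cond:mono} \&
\ref{cond:prds}. Fix $u\in[0,1]$ and let $p=\PP(P_i\leq u\mid\F_{i-1})$. The
total weights on the two sides of $u$ then satisfy\footnote{If Condition
\ref{cond:prds} is read as applying only at attainable values of $P_i$, replace
$g(u)$ here by the supremum of $g$ over the attainable values in $[0,u]$, or by
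zero if there are none.}
\begin{align*}
A&:=\E[g(P_i)\one(P_i\leq u)\mid\F_{i-1}]\leq g(u)\,p,\\
B&:=\E[g(P_i)\one(P_i>u)\mid\F_{i-1}]\geq g(u)\,(1-p).
\end{align*}
Hence $(1-p)A\leq pB$, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Q(P_i\leq u\mid\F_{i-1})=\frac{A}{A+B}\leq p\leq u,
\end{equation}
as required.
\end{proof}

The parameters $\alpha_i$ and $\lambda_i$ do not appear in this proof, and the
random ratio does not appear in the proof of Theorem \ref{thm:mfdr}. This
separation is the source of the simplification. The earlier arguments carry
$1/N_t$ through the error calculation, and need a new inequality each time it
meets an indicator with a data-dependent cutoff. Here it is absorbed into the
law at the outset, and dependence is used once, at a fixed cutoff $u$. In
particular, SAFFRON needs no reverse inequality. As in Fisher's statement, the
p-values may be discrete or conservative, and we do not require
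$\alpha_i\leq\lambda_i$.

\begin{rem}
(Working under $\PP$) For these two particular charges, the whole argument can
also be collapsed into one comparison. Given $\F_{i-1}$, we have
$\one(P_i\leq\alpha_i)-C_i=h(P_i)$ for a fixed nonincreasing function $h$.
Choose $m\in[0,1]$ with $h\geq0$ to the left of $m$ and $h\leq0$ to the right.
The function $g$ in Eq (\ref{eq:g}) satisfies $gh\leq g(m)h$ pointwise, so for
null $i\leq t$,
\[
\E[h(P_i)/N_t\mid\F_{i-1}]=\E[g(P_i)h(P_i)\mid\F_{i-1}]
\leq g(m)\,\E[h(P_i)\mid\F_{i-1}]\leq0,
\]
by Eq (\ref{eq:one-test}) under $\PP$. Taking expectations and summing over the
nulls gives $\FDR(t)\leq\E[\widehat{\FDP}(t)]\leq\alpha$.
\end{rem}

\subsection{Stopping After a Fixed Number of Rejections}

\citet[Section 3.2]{Fisher} accommodates stopping at the $k^{th}$ rejection by
setting all later thresholds to zero. The summary $\F_{i-1}$ must then record
whether testing has stopped, and CS and Condition \ref{cond:prds} must hold
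given this extra information. That is a further requirement when the stop can
fall inside a dependent batch. We can avoid it by placing the stopping rule in
the weight.

\begin{cor}\label{cor:stop}
(FDR at the $k^{th}$ rejection) Suppose that the unstopped procedure satisfies
the assumptions of Theorem \ref{thm:main}, with $\widehat{\FDP}(s)\leq\alpha$
at every stage $s$. Fix $k,t\geq1$, and let $T$ be the earlier of stage $t$ and
the stage of the $k^{th}$ rejection. Then $\E[\FDP(T)]\leq\alpha$.
\end{cor}

\begin{proof}
For null $i\leq t$, consider the weight
\[
W_i:=\frac{\one(i\leq T)}{N_T}
=\one(|\R_{i-1}|\leq k-1)
\left\{\frac1k+\sum_{r=1}^{k-1}\frac{\one(|\R_t|\leq r)}{r(r+1)}\right\}.
\]
Intersections of increasing events are increasing, so
$g(u):=\E[W_i\mid P_i=u,\F_{i-1}]$ is again nondecreasing. If $\E[W_i]>0$, let
$\Q$ have density proportional to $W_i$. Then $A+B>0$ almost surely under $\Q$,
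and Eq (\ref{eq:bayes}) shows as before that $P_i$ is CS under $\Q$. By Eq
(\ref{eq:one-test}),
\[
\E[W_i\one(P_i\leq\alpha_i)]\leq\E[W_iC_i],
\]
and this is trivially true if $\E[W_i]=0$. Summing over the nulls gives
$\E[\FDP(T)]\leq\E[\widehat{\FDP}(T)]\leq\alpha$.
\end{proof}

\section{BEYOND LORD \& SAFFRON}\label{sec:beyond}

Apart from Condition \ref{cond:mono}, the proof of Theorem \ref{thm:main} used
only one property of the procedure, namely its mFDR guarantee. It therefore
establishes the following.

\begin{cor}\label{cor:transfer}
(From mFDR to FDR) Suppose that a procedure has $\mFDR_{\Q}(t)\leq\alpha$ for
every law $\Q$ under which the null p-values among $P_1,\dots,P_t$ are CS. If
$\PP$ is such a law and Conditions \ref{cond:mono} \& \ref{cond:prds} hold,
then $\FDR(t)\leq\alpha$.
\end{cor}

As an example, consider the generalized alpha investing rules GAI++, for which
\citet{Ramdas17} proved FDR control under independence and monotonicity. These
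rules start with wealth $w_0\in[0,\alpha]$ and update it by
$w_i=w_{i-1}-\phi_i+\psi_i\delta_i$, where $\delta_i=\one(P_i\leq\alpha_i)$.
The threshold $\alpha_i>0$, penalty $\phi_i$ and reward $\psi_i$ are determined
by $\F_{i-1}$, subject to
\[
0\leq\phi_i\leq w_{i-1}
\qquad\text{and}\qquad
0\leq\psi_i\leq b_i+\min\{\phi_i,\ \phi_i/\alpha_i-1\},
\]
where $b_i=\alpha-w_0\one(\R_{i-1}=\emptyset)$.

We recall the usual mFDR calculation for such rules. Bound $\psi_i$ using the
first term of the minimum for non-nulls and the second for nulls. Since
$w_0+\sum_{i\leq t}b_i\delta_i\leq\alpha N_t$, summing the updates gives
\[
0\leq w_t\leq\alpha N_t-V_t
+\sum_{i\leq t,\ i\in\Hn}\phi_i\left(\frac{\delta_i}{\alpha_i}-1\right).
\]
Using the first term of the minimum at every stage shows that
$\phi_i\leq w_{i-1}\leq\alpha t$, so the penalties are bounded. Each term in
the sum therefore has nonpositive mean under any law $\Q$ with CS nulls, and
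$\mFDR_{\Q}(t)\leq\alpha$. By Corollary \ref{cor:transfer}, GAI++ rules control
the FDR under CS and Conditions \ref{cond:mono} \& \ref{cond:prds}.

\section{CONCLUSION}

Fisher's FDR theorem for LORD and SAFFRON is their mFDR bound, applied under
the law reweighted by $1/N_t$. Monotonicity and positive dependence serve only
to keep the null p-values valid under that law. Since Eq (\ref{eq:identity})
holds with no assumptions at all, any other condition that preserves CS under
this reweighting would give FDR control for the same procedures.

\end{document}
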